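# ON THE COMPLEXITY OF CHECKING STABILITY IN QUASICONVEX SEMI-INFINITE OPTIMIZATION WITH POLYNOMIAL DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dugošija derived the stability of a quasiconvex parametric semi-infinite problem with a nonempty bounded optimal set from the convergence of its feasible sets. For strictly quasiconvex constraints he derived this convergence from Slater's condition. We determine the complexity of these three properties when the data are densely encoded polynomials, promised to be quasiconvex, and the index runs over a cube of variable dimension. Slater's condition is $\forall\mathbb R$-complete and convergence is $\forall\exists\mathbb R$-complete. Stability is complete for an intermediate class, defined by polynomial time computation with exact maximization of polynomials over cubes. The lower bounds hold for linear problems with one parameter, which enters only the right-hand side. Thus, unless the real polynomial hierarchy collapses, convergence is strictly harder to check than the stability it is meant to certify. For finitely many linear constraints, a linear objective and one parameter, stability is decidable in polynomial time, while convergence is coNP-complete.

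*Key words and phrases:* Parametric semi-infinite optimization, stability, quasiconvex polynomials, real polynomial hierarchy

## 1. INTRODUCTION

We study the family of problems

$$(P_\theta):\qquad \inf f(x,\theta)$$

subject to

$$g_j(x,t,\theta)\le 0,\qquad j=1,\dots,r,\quad t\in[0,1]^k,$$

where:

(a) $x\in E^n$, $\theta\in[0,1]^p$, and the nominal parameter is $0$;

(b) $f$ and $g_j$ are polynomials over the rationals, each given by the list of all its coefficients up to its degree, and $n,k,p,r$ are part of the input;

(c) $f$ and $g_j$ are quasiconvex in $x$, i.e. have convex sublevel sets, for all admissible $t$ and $\theta$.

Assumption (c) is a promise, which an algorithm need not verify. The problem is *linear* if $f$ and $g_j$ are affine in $x$. We write $\|\cdot\|$ for the maximum norm and put $K_R=\{x\mid \|x\|\le R\}$.

Let $X(\theta)$ be the feasible set and $S(\theta)$ the optimal set. The problem is *stable* if $S(\theta)\neq\emptyset$ for all $\theta$ near $0$ and, whenever $\theta_i\to0$ and $x_i\in S(\theta_i)$, the sequence $(x_i)$ is bounded and accumulates only in $S(0)$. We also consider two conditions:

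**(C)** $\operatorname{dist}(x,X(\theta))\to0$ as $\theta\to0$, for every $x\in X(0)$;

**(S)** some $x$ satisfies $g_j(x,t,0)<0$ for all $j$ and $t$ (Slater's condition).

Since $X$ has a closed graph, (C) means that $X(\theta)\to X(0)$ in the sense of Kuratowski.

Dugošija [7, Th. 1] proved, for general continuous quasiconvex data, that (C) implies stability if $S(0)$ is nonempty and bounded. Remarking that (C) is difficult to verify, he showed that (S) implies (C) for strictly quasiconvex constraints [7, Th. 2]. For polynomials the strictness required there is automatic, because a polynomial constant on a segment is constant on its line.

Neither condition is necessary for stability. Our purpose is to find out how difficult (C) really is, and whether (S) can be improved to an exact test of comparable cost.

The classes $\exists\mathbb R$, $\forall\mathbb R$, $\forall\exists\mathbb R$ and $\exists\forall\mathbb R$ consist of the problems reducible to the truth of sentences about the ordered field of reals with the indicated blocks of quantifiers (see [15]). All reductions are polynomial time many-one reductions. These classes contain NP, coNP, $\Pi_2^p$ and $\Sigma_2^p$, respectively. They are believed, but not known, to be distinct. In Section 3 we define a class $\mathrm P^{\max}$ with

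$$\exists\mathbb R\cup\forall\mathbb R\subset \mathrm P^{\max}\subset\forall\exists\mathbb R\cap\exists\forall\mathbb R. \tag{1}$$

The results are as follows.

| Property | Problems satisfying (a)–(c) | Linear problems with $k=0$, $p=1$ |
|---|---|---|
| (S) | $\forall\mathbb R$-complete | in P |
| stability | $\mathrm P^{\max}$-complete | in P |
| (C) | $\forall\exists\mathbb R$-complete | coNP-complete |

## 2. COMPLEXITY OF THE SUFFICIENT CONDITIONS

**THEOREM 1.** *Under* (a)–(c), *deciding* (S) *is $\forall\mathbb R$-complete. It is $\forall\mathbb R$-hard for linear problems with $n=1$.*

**THEOREM 2.** *Under* (a)–(c), *deciding* (C) *is $\forall\exists\mathbb R$-complete. It is $\forall\exists\mathbb R$-hard for linear problems such that*

(i) *$p=1$, the parameter occurs only in the right-hand sides, and all total degrees are at most $8$;*

(ii) *$K_{1/n}\subset X(\theta)\subset K_2$ for every $\theta$.*

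*For such problems with $n=2$ it is $\Pi_2^p$-hard.*

The proofs rest on three lemmas. Say that a statement $\Phi(\varepsilon_1,\dots,\varepsilon_s)$ holds *eventually* if it holds for all sufficiently small $\varepsilon_1>0$, then all sufficiently small $\varepsilon_2>0$ (depending on $\varepsilon_1$), and so on. The first lemma is a standard device (cf. [5]).

**LEMMA 1.** *For every $\omega$ there is an integer $c$ with the following property. Let $\Phi(\varepsilon_1,\dots,\varepsilon_s)$ be a formula of length at most $L$, $L\geq2$, with at most $\omega$ quantifier blocks. Then $\Phi$ holds eventually iff it holds at*

$$\varepsilon_i=2^{-2^{N_i}},\qquad N_i=i(L^c+2).$$

**PROOF.** By quantifier elimination [3, Th. 14.16], $\Phi$ is equivalent to a quantifier-free formula in integer polynomials whose degrees and coefficient bit sizes are at most $2^{L^{O(1)}}$. Choose $c$ so that, with $D=2^{L^c}$, each of them has degree at most $D$ and sum of absolute values of coefficients at most $2^D$.

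The eventual sign of such a polynomial, if it is nonzero, is the sign of the coefficient of its monomial $\varepsilon^\mu$ with lexicographically least $(\mu_s,\dots,\mu_1)$. Let $\varepsilon^\nu$ be another of its monomials, and let $i$ be the last index with $\nu_i\ne\mu_i$. At the stated point $\varepsilon_i=2^{-(4D)^i}$, so

$$\varepsilon^{\nu-\mu}\le\varepsilon_i\prod_{j<i}\varepsilon_j^{-D}\le 2^{-(4D)^i/2}\le2^{-2D}.$$

Hence every polynomial has its eventual sign at that point. ∎

In all applications $\omega$ is an absolute constant. The number $2^{-2^N}$ is the last coordinate of the unique solution of

$$\sigma_1=1/4,\qquad \sigma_{i+1}=\sigma_i^2\quad(1\le i<N). \tag{2}$$

The numbers in Lemma 1 and their reciprocals can therefore be used in existential formulas at polynomial cost.

We also need a normal form. By introducing variables for subterms and subformulas, an existential formula defining $W\subset E^n$ is converted in polynomial time into a system of quadratic equations $Q(a,y)=0$ whose solution set projects onto $W$. Suppose $W\subset K_1$, and let $W_\rho$ be the subset obtained by requiring $\|y\|\le1/\rho$. These sets are compact and increase to $W$ as $\rho\downarrow0$. For $\rho=2^{-2^N}$ we can construct a polynomial $q\ge0$ of degree at most $8$ with

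$$W_\rho=\{a(t)\mid t\in[0,1]^k,\ q(t)=0\},\qquad a(t)=(2t_1-1,\dots,2t_n-1). \tag{3}$$

To do so, substitute $a=a(t)$ and $y_i=(2t_{n+i}-1)/\sigma_N$, and multiply the equations by $\sigma_N^2$. Then adjoin (2), regard the $\sigma_i$ as further coordinates of $t$, and take the sum of squares of all the equations.

The second lemma gives a short certificate of inconsistency. Gradients do not suffice for this, since the gradient of a quasiconvex polynomial may vanish away from its minimizers.

**LEMMA 2.** *Consider finitely many polynomial inequalities $\varphi_j(x,t,w)\le0$, encoded as in* (b) *and required for all $t\in[0,1]^k$. Suppose they include the $2n$ inequalities of a box in $E^n$. One can compute in polynomial time an existential formula in $w$ which, whenever all $\varphi_j(\cdot,t,w)$ are quasiconvex, holds iff the system has no solution $x$.*

**PROOF.** Let $\varphi$ be a quasiconvex polynomial and $z\in E^n$. We construct a vector $\nu=\nu(\varphi,z)$ such that

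$$\varphi(x)<\varphi(z)\ \Longrightarrow\ \langle\nu,x-z\rangle<0, \tag{4}$$

$$\langle\nu,u\rangle<0\ \Longrightarrow\ \varphi(z+su)<\varphi(z)\ \text{ for all small } s>0. \tag{5}$$

For constant $\varphi$ take $\nu=0$. Otherwise let $H$ be the lowest nonzero homogeneous part of $\varphi(z+u)-\varphi(z)$, of degree $m$. It is the limit of $s^{-m}(\varphi(z+su)-\varphi(z))$ as $s\downarrow0$, so it is quasiconvex. Quasiconvexity of $\varphi$ also gives

$$H(x-z)\le0\quad\text{on the open set }\{x\mid\varphi(x)<\varphi(z)\}. \tag{6}$$

If $m$ is even, then $H(u)=\max\{H(u),H(-u)\}\ge H(0)=0$. Hence $H>0$ on a dense set, the set in (6) is empty, and we take $\nu=0$.

If $m$ is odd, the sets $\{H<1\}$ and $\{H>1\}=-\{H<-1\}$ are nonempty, open, convex and disjoint. A separating hyperplane meets neither, so $H=1$ on it. It misses the origin and can be written as $\langle\nu,u\rangle=1$. By homogeneity $H(u)=\langle\nu,u\rangle^m$, which gives (5). By (6), the nonconstant affine function $\langle\nu,x-z\rangle$ is nonpositive on an open set, hence negative there. This is (4).

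The relation $\nu=\nu(\varphi,z)$ is expressed by a disjunction over $m$ of conditions on the Taylor coefficients of $\varphi$ at $z$. With the encoding (b), this formula has polynomial length.

By compactness and Helly's theorem, the given system is inconsistent iff it is inconsistent for some $n+1$ values of $t$. Fix such values and denote the resulting polynomials in $x$ by $\psi_1,\dots,\psi_l$. We claim that the system $\psi_i\le0$ is inconsistent iff there are $z$ and $\lambda\ge0$ with

$$\sum_i\lambda_i=1,\qquad\sum_i\lambda_i\nu(\psi_i,z)=0,\qquad\psi_i(z)>0\ \text{ whenever }\lambda_i>0. \tag{7}$$

By (4), condition (7) excludes a solution. Conversely, let the system be inconsistent. The box inequalities make $\max_i\psi_i$ coercive, so it attains a positive minimum at some $z$. If $0$ were outside the convex hull of the vectors $\nu(\psi_i,z)$ of the active indices, separation and (5) would give a descent direction. This proves the claim. It remains to quantify existentially over the values of $t$, over $z$ and $\lambda$, and over the vectors $\nu$. ∎

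The third lemma is the source of the main lower bounds. For $A\subset K_1$ put

$$h_A(x)=\sup\{\langle a,x\rangle\mid a\in A\cup\{0\}\}.$$

**LEMMA 3.** *Let $A,B\subset K_1\subset E^n$ be given by existential formulas, and suppose that one of the following holds:*

(Y) *every $x\in K_2$ with $h_A(x)\le1$ has $h_B(x)<1$;*

(N) *some $x\in K_2$ has $h_A(x)<1<h_B(x)$.*

*One can compute in polynomial time a linear system satisfying* (i) *and* (ii) *of Theorem 2 with the following properties. In case* (Y), *$X(\theta)=X(0)$ for all small $\theta$. In case* (N), *there are $b\in B$ and $x^*\in X(0)$ such that*

$$\langle b,x^*\rangle>1\ge\langle b,x\rangle\qquad\text{for all }\theta>0,\ x\in X(\theta). \tag{8}$$

**PROOF.** By Dini's theorem, $h_{A_\rho}\to h_A$ and $h_{B_\rho}\to h_B$ uniformly on $K_2$. Hence whichever of (Y), (N) holds for $A,B$ also holds for $A_\rho,B_\rho$ when $\rho$ is small. Lemma 1 supplies one $\rho$ that works in both cases. Replacing the sets by these subsets, we may assume that $A$ and $B$ have the form (3), with polynomials $q_A,q_B$ on a common cube.

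Put $G(x,t)=\langle a(t),x\rangle-1$, so that $G\le2n$ for $x\in K_2$. For $\lambda\ge0$ let

$$Y_A(\lambda)=\{x\in K_2\mid\lambda G(x,t)\le q_A(t)\text{ for all }t\},$$

and define $Y_B(\lambda)$ in the same way. We use two facts, valid also for $B$:

- If $\lambda>0$, then $h_A\le1$ on $Y_A(\lambda)$.
- Every compact set $C\subset K_2$ on which $h_A<1$ lies in $Y_A(\lambda)$ for small $\lambda$. Indeed, $q_A$ is positive on the compact set of pairs $(x,t)$ with $x\in C$ and $G(x,t)\ge0$.

In case (N), the second fact shows that, for all small $\eta$, the set $Y_A(2\eta^2)$ contains a point $x^*$ with $h_B(x^*)>1$. Let $\eta=2^{-2^N}$ be the value given by Lemma 1 for this statement.

The number $\eta$ has exponentially many digits and cannot be a coefficient, so we let additional indices produce it. For $s\in[0,1/4]^N$ put

$$e_1=s_1-\tfrac14,\qquad e_{i+1}=s_{i+1}-s_i^2,\qquad P(s)=\sum_{i=1}^Ne_i^2.$$

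With $\sigma_i$ from (2) we have $|s_{i+1}-\sigma_{i+1}|\le|e_{i+1}|+\frac12|s_i-\sigma_i|$. The Cauchy–Schwarz inequality gives $(s_N-\eta)^2\le\frac43P(s)$, and so

$$s_N^2\le2\eta^2+3P(s). \tag{9}$$

The required system consists of $x\in K_2$ and

$$s_N^2\,G(x,t)\le q_A(t)+6nP(s), \tag{10}$$

$$\tau^2\,G(x,t)\le q_B(t)+4n(\tau-\theta)^2, \tag{11}$$

for all $t$, all $s\in[0,1/4]^N$ and all $\tau\in[0,1]$. After rescaling $s$, the index set is a unit cube. Property (i) is clear, and (ii) holds because $G\le0$ on $K_{1/n}$.

The solution set of (10) in $K_2$ is contained in $Y_A(\eta^2)$, as we see by taking $s=\sigma$. It contains $Y_A(2\eta^2)$: for $G\le0$ there is nothing to check, and for $0<G\le2n$ we multiply (9) by $G$.

In the same way, using $\tau=\theta$ and $\tau^2\le2\theta^2+2(\tau-\theta)^2$, the solution set of (11) in $K_2$ lies between $Y_B(2\theta^2)$ and $Y_B(\theta^2)$. For $\theta=0$ it is all of $K_2$. Therefore

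$$Y_A(2\eta^2)\subset X(0)\subset Y_A(\eta^2),$$

$$X(0)\cap Y_B(2\theta^2)\subset X(\theta)\subset X(0)\cap Y_B(\theta^2).$$

In case (Y), $h_B<1$ on the compact set $X(0)$, so $X(\theta)=X(0)$ for small $\theta$. In case (N), $x^*\in X(0)$ and $h_B(x^*)>1$, whereas $h_B\le1$ on $X(\theta)$ for $\theta>0$. This gives (8). ∎

**PROOF OF THEOREM 1.** Condition (S) fails iff the system

$$g_j(x,t,0)+\varepsilon\le0,\qquad\|x\|\le1/\varepsilon$$

is eventually inconsistent. By Lemmas 2 and 1 this is equivalent to an existential sentence, computable in polynomial time.

Conversely, Lemma 1 and the construction of (3), with no free variables, turn an existential sentence into a polynomial $q\ge0$ that has a zero in the cube iff the sentence is true. The system $0\le x\le q(t)$ satisfies (S) iff the sentence is false. ∎

**PROOF OF THEOREM 2.** Distance functions are $1$-Lipschitz, so the convergence in (C) is uniform on bounded subsets of $X(0)$. Thus (C) holds iff the following is eventually true in $(\varepsilon,\delta)$:

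> There are no $x\in X(0)$ and $\theta$ with $\|x\|\le1/\varepsilon$, $\|\theta\|\le\delta$ and $X(\theta)\cap(x+K_\varepsilon)=\emptyset$.

Membership in $X(0)$ is a universal formula. The emptiness is an existential formula by Lemma 2. Hence Lemma 1 places (C) in $\forall\exists\mathbb R$.

For hardness we use the theorem of Schaefer and Štefankovič [15] that deciding $\forall u\in E^{n-1}\,\exists y\ \phi(u,y)$ remains $\forall\exists\mathbb R$-complete when $\phi$ is built from strict polynomial inequalities $F>0$ by conjunction and disjunction only. Let $\phi_\delta$ arise by replacing each $F>0$ with $F\ge\delta$, and put

$$V=\{u\mid\|u\|\le R\},\qquad U=\{u\in V\mid\phi_\delta(u,y)\text{ for some }\|y\|\le1/\delta\}.$$

Both sets are compact. If the sentence is false, then $U\ne V$ for all large $R$. If it is true, each $u$ has a neighbourhood on which one $y$ works for all small $\delta$. By compactness, $U=V$ for every $R$ and all sufficiently small $\delta$. Lemma 1, applied to $(1/R,\delta)$, now gives existential formulas for compact sets $U\subset V$ which are equal iff the sentence is true.

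Let $\pi(u)$ be the Euclidean unit vector in the direction of $(u,1)$. The map $\pi$ is injective. Put

$$A=\pi(U),\qquad B=(1-\varepsilon)\pi(V).$$

If $U=V$, then $h_B=(1-\varepsilon)h_A$, and (Y) holds for every $\varepsilon\in(0,1)$. If $u\in V\setminus U$, then $h_A(\pi(u))<1$ by compactness. For $\kappa>1$ close to $1$, the point $\kappa\pi(u)$ then shows that (N) holds for all small $\varepsilon$. Choose $\varepsilon$ by Lemma 1 and apply Lemma 3. The resulting system satisfies (C) iff $U=V$.

Finally, consider a quantified Boolean formula $\forall\xi\,\exists\zeta\ \phi(\xi,\zeta)$. Let $V\subset E^1$ be the set of all numbers $\sum_i2^i\xi_i$, and let $U$ consist of those for which a suitable $\zeta$ exists. Both are finite sets with short existential definitions. The preceding paragraph gives $\Pi_2^p$-hardness with $n=2$. ∎

**EXAMPLE 1.** The effect of (11) is already visible in the system

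$$-2\le x\le2,\qquad\tau^2(x-1)\le4(\tau-\theta)^2,\quad\tau\in[0,1].$$

Here $X(0)=[-2,2]$, and $X(\theta)=[-2,1]$ for $\theta>0$. In this example, and in all systems of Lemma 3, the origin strictly satisfies every nominal inequality except those that read $0\le0$. So the full difficulty of (C) appears under a very mild failure of Slater's condition.

## 3. COMPLEXITY OF STABILITY

Methods for semi-infinite problems commonly assume a subroutine that maximizes a constraint over the index set. We define the corresponding class.

A *program* is a list of instructions computing real numbers $z_1,\dots,z_s$. Each instruction has one of two forms:

- $z_i=\max_{t\in[0,1]^{k_i}}F_i(t,z_1,\dots,z_{i-1})$, where $F_i$ is a polynomial encoded as in (b);
- $z_i=1$ if $z_j\ge0$, and $z_i=0$ otherwise, for a given $j<i$.

Taking $k_i=0$ gives constants, addition and multiplication. The last instruction is a sign test, and $z_s$ is the output. A decision problem belongs to $\mathrm P^{\max}$ if a polynomial time algorithm turns each instance into a program whose output is the answer.

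To verify that a program has a given output, one guesses the $z_i$ and the maximizers and checks maximality with a universal quantifier. This works for both outputs and proves the second inclusion in (1).

With $q$ as in the proof of Theorem 1, the test $\max(-q)\ge0$ decides an existential sentence. Since outputs can be negated, the first inclusion follows. Programs also simulate Boolean circuits, which may compute the coefficients of $q$. Hence $\mathrm P^{\max}$ contains polynomial time with an $\exists\mathbb R$ oracle, and in particular $\mathrm P^{\mathrm{NP}}$.

**THEOREM 3.** *Under* (a)–(c), *deciding stability is $\mathrm P^{\max}$-complete. Three maximizations, together with arithmetic and sign tests, suffice to decide it. It is $\mathrm P^{\max}$-hard for linear problems with $n=1$ and $f=-x$ that satisfy* (i) *and* (ii) *of Theorem 2.*

We first give an exact criterion, by a localization argument of the usual kind (cf. [2], [7]). With $\min\emptyset=+\infty$, put

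$$v_R(\theta)=\min\{f(x,\theta)\mid x\in X(\theta)\cap K_R\},\qquad w_R=\min\{f(x,0)\mid x\in X(0),\ \|x\|=R\}.$$

**LEMMA 4.** *The problem is stable if, for some $R>0$,*

$$v_R(0)<w_R\qquad\text{and}\qquad\limsup_{\theta\to0}v_R(\theta)\le v_R(0). \tag{12}$$

*Conversely, if it is stable, then for all large $R$ condition* (12) *holds and $v_R(0)$ is the optimal value of $(P_0)$.*

**PROOF.** Assume (12), and let $S_R(\theta)$ be the set of points attaining $v_R(\theta)$. It is nonempty for $\theta$ near $0$. If $\theta_i\to0$ and $x_i\in S_R(\theta_i)$, every accumulation point of $(x_i)$ lies in $S_R(0)$, and hence in the interior of $K_R$. So $S_R(\theta)$ misses the boundary of $K_R$ for $\theta$ near $0$.

For such $\theta$, suppose that some $x\in X(\theta)\setminus K_R$ has $f(x,\theta)\le v_R(\theta)$. By quasiconvexity, the segment from a point of $S_R(\theta)$ to $x$ crosses the boundary at a point of $S_R(\theta)$, which is impossible. Thus $S(\theta)=S_R(\theta)$, and stability follows.

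Conversely, stability applied to the constant sequence $\theta_i=0$ shows that $S(0)$ is nonempty and bounded. Let it lie in the interior of $K_R$. Then $v_R(0)$ is the optimal value and $v_R(0)<w_R$. If $\theta_i\to0$, optimal solutions of $(P_{\theta_i})$ lie in $K_R$ for large $i$, and their values tend to $v_R(0)$. ∎

**PROOF OF THEOREM 3.** *Upper bound.* Put

$$\alpha=\min\{R,v_R(0)\},\qquad\beta=\min\{R,w_R\},\qquad\gamma=\min\Big\{R,\sup_{\|\theta\|\le\delta}v_R(\theta)\Big\}.$$

The inequality $c<v_R(\theta)$ says that the system $x\in X(\theta)\cap K_R$, $f(x,\theta)\le c$ is inconsistent. The inequality $c<w_R$ says the same at $\theta=0$ for each of the $2n$ facets of $K_R$. By Lemma 2 and the quadratic normal form, each of the finite numbers $\alpha,\beta,\gamma$ can be written as

$$\sup\{c\mid Q(c,y,R,\delta)=0\text{ for some }y\},$$

with its own quadratic system $Q$, computable in polynomial time. Define $\bar\alpha,\bar\beta,\bar\gamma$ as the corresponding maxima

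$$\max_{\|(c,y)\|\le M}\Big(c-\Lambda\sum_iQ_i(c,y,R,\delta)^2\Big).$$

Letting first $\Lambda\to\infty$ and then $M\to\infty$, we recover $\alpha,\beta,\gamma$.

We claim that the problem is stable iff

$$\bar\gamma\le\bar\alpha+\varepsilon\le\bar\beta \tag{13}$$

holds eventually in $(1/R,\varepsilon,\delta,1/M,1/\Lambda)$.

Let the problem be stable. By Lemma 4, for large $R$, small $\varepsilon$ and then small $\delta$, we have $\alpha+2\varepsilon\le\beta$ and $\gamma\le\alpha+\varepsilon/2$. So (13) holds once the three approximation errors are below $\varepsilon/4$.

Conversely, let (13) hold eventually, and fix a large $R$. Passing to the limit gives $\gamma\le\alpha+\varepsilon\le\beta$ for all small $\varepsilon$ and suitable $\delta$. In particular $\alpha<\beta\le R$, so $\alpha=v_R(0)<w_R$. For $\varepsilon<R-\alpha$ the truncation in $\gamma$ is inactive, and (12) follows. This proves the claim.

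Condition (13) is a formula with a bounded number of quantifier blocks. A program computes the five numbers of Lemma 1 by repeated squaring, performs the three maximizations after rescaling to unit cubes, and tests (13).

*Lower bound.* Let a program be given, and let $z^*$ be the vector it computes. Relax each maximization to "$z_i=F_i(t,z_1,\dots,z_{i-1})$ for some $t$ in the cube". Relax each sign test to "$z_i\in\{0,1\}$ and $z_iz_j\ge0$". The set $Z$ of relaxed runs is compact, has a short existential definition, and contains $z^*$. If $z\in Z$ agrees with $z^*$ before position $i$, then $z_i\le z_i^*$.

Define linear forms by

$$\ell_s(z)=z_s,\qquad\ell_i(z)=z_i+\varepsilon_{s-i}\,\ell_{i+1}(z)\quad(i<s),$$

and compact sets

$$D_i=\{z\in Z\mid z_s\ne z_s^*,\ z_j=z_j^*\text{ for all }j<i\}.$$

We show by downward induction that, eventually, $\ell_i<\ell_i(z^*)$ on $D_i$. This is clear for $i=s$. Suppose it holds for $i+1$, with $\varepsilon_1,\dots,\varepsilon_{s-i-1}$ fixed. The compact part of $D_i$ where $\ell_{i+1}\ge\ell_{i+1}(z^*)$ misses $D_{i+1}$. Hence $z_i^*-z_i$ is bounded below there by a positive number, and the inequality holds there for small $\varepsilon_{s-i}$. On the rest of $D_i$ it follows from $z_i\le z_i^*$.

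Let $Z_0$ and $Z_1$ be the parts of $Z$ with $z_s=0$ and $z_s=1$. The set $Z_0$ is nonempty. With $\max\emptyset=-\infty$, we have shown that eventually

$$\max_{Z_1}\ell_1>\max_{Z_0}\ell_1\ \text{ if }z_s^*=1,\qquad\max_{Z_1}\ell_1<\max_{Z_0}\ell_1\ \text{ if }z_s^*=0.$$

Fix the $\varepsilon_i$ by Lemma 1. The function $\chi(u)=\frac34+\frac{u}{4(1+|u|)}$ is an increasing bijection of the real line onto $(\frac12,1)$. Put

$$A=\chi(\ell_1(Z_1)),\qquad B=\chi(\ell_1(Z_0)).$$

If the output is $1$, then $\max A>\max B$ and (Y) holds. If it is $0$, a point slightly larger than $1/\max B$ shows that (N) holds.

Apply Lemma 3 and take $f=-x$, so that $S(\theta)=\{\max X(\theta)\}$. In case (Y) the solution is constant near $0$, and the problem is stable. In case (N), inequality (8) gives

$$\max X(\theta)\le1/b<\max X(0)\qquad\text{for all }\theta>0,$$

and the problem is unstable. ∎

**COROLLARY.** *The following hold already for linear problems satisfying* (i) *and* (ii) *of Theorem 2.*

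1. *Unless $\exists\mathbb R=\forall\mathbb R$, stability is not characterized by an existential sentence computable in polynomial time, nor by a universal one. In particular, it is not equivalent to Slater's condition for an auxiliary problem of type* (a)–(c) *computable in polynomial time.*
2. *Unless $\forall\exists\mathbb R=\exists\forall\mathbb R$, condition* (C) *is not in $\mathrm P^{\max}$. In particular, it cannot be reduced to deciding stability.*

**PROOF.** By Theorem 3 and (1), stability is hard for both $\exists\mathbb R$ and $\forall\mathbb R$. If it belongs to either class, they coincide. The statement on Slater's condition then follows from Theorem 1. If (C) is in $\mathrm P^{\max}$, Theorem 2 and (1) give $\forall\exists\mathbb R\subset\exists\forall\mathbb R$, and taking complements gives equality. ∎

## 4. FINITE LINEAR PROBLEMS

A gap between (C) and stability is present even in linear programming. Consider

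$$\inf\ \langle c(\theta),x\rangle\qquad\text{subject to}\qquad A(\theta)x\le b(\theta), \tag{14}$$

where $\theta\in[0,1]$ and all entries are univariate rational polynomials, given by their lists of coefficients.

**THEOREM 4.** *For the problems* (14), *stability and* (S) *are decidable in polynomial time. Deciding* (C) *is coNP-complete, even if the data are affine in $\theta$ and the feasible sets are nonempty and uniformly bounded.*

The hard instances are the following.

**EXAMPLE 2.** Given a graph on the vertices $1,\dots,n$ and an integer $\kappa\ge0$, take the constraints

$$0\le x_i\le1,\qquad\pm\theta(x_i-x_j)\le y_{ij}\ \text{ for each edge }ij,\qquad\sum y_{ij}\le\theta\kappa.$$

Then $X(0)=[0,1]^n\times\{0\}$. For $\theta>0$ we have $0\le y_{ij}\le\theta\kappa$, and the projection of $X(\theta)$ on the $x$-space is

$$\Big\{x\in[0,1]^n\ \Big|\ \sum|x_i-x_j|\le\kappa\Big\},$$

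with the sum taken over the edges. This sum is convex, so its maximum on the cube is attained at a vertex and equals the size of a maximum cut. Hence (C) holds iff no cut has more than $\kappa$ edges.

**PROOF OF THEOREM 4.** Example 2 gives coNP-hardness, and (S) is decided by a linear program.

For the remaining claims we use the idea of asymptotic linear programming [10]. Take a problem of the form (14) whose matrix always has full column rank. Whether a set of rows is a basis, and whether that basis is primal or dual feasible, depends only on signs of minors of the data. After clearing denominators, these minors are integer polynomials of polynomial degree and bit size. Cauchy's root bound gives a rational $\theta_1>0$ of polynomial length such that all these signs are constant on $(0,\theta_1]$. For a given basis, Cramer's rule gives the primal and dual solutions as rational functions of $\theta$. These functions and their limits at $0$ are computable in polynomial time.

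To decide stability, first test by linear programming whether $S(0)$ is nonempty and bounded. If it is not, the problem is unstable. Otherwise compute $R$ with $S(0)$ in the interior of $K_R$. By Lemma 4 and its proof, stability is equivalent to $\limsup v_R(\theta)\le v_R(0)$. Solve the problem restricted to $K_R$ at its number $\theta_1$. If it is infeasible there, it is infeasible on $(0,\theta_1]$, and the answer is negative. Otherwise a primal and dual feasible basis gives $v_R$ on $(0,\theta_1]$, and we compare its limit with $v_R(0)$.

To place (C) in coNP, write

$$\operatorname{dist}(x,X(\theta))=\min\{\sigma\mid A(\theta)y\le b(\theta),\ \|y-x\|\le\sigma\}.$$

This is a linear program in $(y,\sigma)$ whose matrix has full column rank and does not depend on $x$. Take $\theta_1$ for this program with $x=0$. If $X(\theta_1)=\emptyset$, then $X(\theta)=\emptyset$ on $(0,\theta_1]$, and (C) holds iff $X(0)=\emptyset$. Otherwise duality gives, on $(0,\theta_1]$,

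$$\operatorname{dist}(x,X(\theta))=\max_J\big(\langle u_J(\theta),x\rangle-d_J(\theta)\big).$$

Here $J$ runs over the dual feasible bases, which do not depend on $x$ or on $\theta\in(0,\theta_1]$. The multipliers of the $2n$ rows containing $\sigma$ sum to $1$, so $u_J$ is bounded. Thus $u_J$ has a finite limit $u_J^0$ at $0$, and $d_J$ has a limit $d_J^0\in[-\infty,+\infty]$.

Condition (C) fails iff $\langle u_J^0,x\rangle>d_J^0$ for some $J$ and some $x\in X(0)$. Given $J$, this is checked in polynomial time by linear programming. ∎

## 5. CONCLUSION

Theorems 2 and 4 give a precise form to the remark in [7] on the difficulty of verifying convergence of feasible sets. The Corollary limits the possible improvements of the test in [7]. Subject to the stated complexity assumptions, no condition as cheap as Slater's characterizes stability, and the detour through (C) is more expensive than the exact criterion (13).

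For a consistent continuous linear system under *all* continuous perturbations, lower semicontinuity of the feasible set is equivalent to Slater's condition (see [9]). The difficulty found here comes from prescribing the family of perturbations. For finite systems, Theorem 4 shows that sufficient conditions such as those of Dantzig, Folkman and Shapiro [6] cannot be completed to an exact polynomial time test, unless P = NP.

The closest complexity results known to us concern general semialgebraic objects. Bürgisser and Cucker [5] studied continuity of functions given by circuits and the quantifier "for all sufficiently small". Jungeblut, Kleist and Miltzow [11], together with Schaefer and Štefankovič [15], showed that bounding the Hausdorff distance of two semialgebraic sets is $\forall\exists\mathbb R$-complete. Theorem 2 relies on [15], and reaches the same level with convex bodies given by linear inequalities. Recent work treats the complexity of robust linear programs [14], of linear programs with parametric matrices [4], and of Lipschitz constants in parametric quadratic programming [13]. We know of no earlier classification of (C) or of stability.

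Some ingredients have clear predecessors. The treatment of odd forms in Lemma 2 is the homogeneous case of the description of quasiconvex polynomials of odd degree in [1]. Example 2 encodes a polytope containment problem, of the kind studied by Freund and Orlin [8]. The lexicographic argument in Theorem 3 is a real analogue of Krentel's argument for $\mathrm P^{\mathrm{NP}}$ [12]. We do not know whether $\mathrm P^{\max}$ equals polynomial time with an $\exists\mathbb R$ oracle.
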